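# THE PRICE OF DEPENDENCE IN MOMENT BOUNDS FOR TWO-STAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

This paper determines how well cross moments substitute for independence between the right-hand side and the costs of a two-stage stochastic linear program with fixed recourse. Suppose the two random vectors lie in rectangles, their means are the centers, and the smaller of their dimensions is $n$. First, the interval given by the first and cross moment bounds is shown to be at most $O(\log 2n)$ times as wide as the interval valid under independence. Mixed moments of order $r\le n$ reduce the factor to $O(\log(2n/r))$. We then construct recourse problems attaining these orders, and show that, for fixed $\varepsilon>0$, no family of $\exp(n^{1-\varepsilon})$ generalized moments improves on the order $\log n$. Over all centrally symmetric polytopes, the worst factor for cross moments has order $\sqrt n$.

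## 1. Introduction.

When both the costs and the right-hand side of a recourse problem are random, the expected recourse cost depends on how the two vary together. If they are independent, their means suffice to bound it. If not, one may supply their cross moments and use the bounds of Edirisinghe and Ziemba (1994). Each pair of bounds is the best possible for its own information, but this does not tell us how the two pairs compare. Since cross moments record only linear dependence, it is natural to ask how much uncertainty the unrecorded dependence can add. This paper answers that question, up to absolute constants, for rectangular domains with central means.

The problem under study is

$$Z^*:=\min_{x\in X}\{c'x+E\phi(x,\xi,\eta)\},\tag{1}$$

$$\phi(x,\xi,\eta):=\min_y\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$

Primes denote transposes, and $(\xi,\eta)$ is a random vector in $\Re^K\times\Re^L$ with mean $(\bar\xi,\bar\eta)$. Put $n:=\min\{K,L\}\ge 1$. Assume that:

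(A1) $(\xi,\eta)$ takes values in $\Omega=\Xi\times\Theta$, where $\Xi$ and $\Theta$ are polytopes, and $(\bar\xi,\bar\eta)$ is interior to $\Omega$;

(A2) $W$ is fixed and $q$, $h$, $T$ are affine;

(A3) the program (2) is feasible and bounded for all $x\in X$ and $(\xi,\eta)\in\Omega$.

Until §4, we fix $x$ and omit it. The *recourse function* $\phi$ is then continuous on $\Omega$, convex in $\xi$ and concave in $\eta$. Any function with these three properties will be called a *saddle function*.

Suppose $\xi$ is independent of $\eta$, while the components within each vector may be dependent. By Jensen's inequality, $E\phi$ then ranges over an interval of length exactly

$$\Delta:=\max_{E\xi=\bar\xi}E\phi(\xi,\bar\eta)-\min_{E\eta=\bar\eta}E\phi(\bar\xi,\eta),\tag{3}$$

the extrema being over distributions on $\Xi$ and $\Theta$. The two terms are the bounds (35) and (34) of Edirisinghe and Ziemba (1994), which rest on Gassmann and Ziemba (1986). We use $\Delta$ as the unit in which other intervals are measured.

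Bounds for dependent $\xi$ and $\eta$ go back to Frauendorfer (1988), who used exponentially many mixed moments on rectangles. Edirisinghe and Ziemba (1994) solved the moment problems with first and cross moments on polytopes, and Edirisinghe (1996) added second-order information; see Narum, Maggioni and Wallace (2023) for a survey. We know of no earlier estimate of the widths of these bounds in terms of (3). The closest question is the price of correlations of Agrawal, Ding, Saberi and Ye (2012), who fix marginal distributions and compare expected costs rather than widths.

The closest mathematics is in the theory of twisted sums of Banach spaces, which in effect asks how far a function nearly linear in each of two arguments can be from a bilinear form. For Euclidean norms, logarithmic behavior was found by Enflo, Lindenstrauss and Pisier (1975) and Kalton and Peck (1979). For maximum norms, which correspond to rectangles, the distance is also unbounded; see Cabello Sánchez and Castillo (2004). Cabello Sánchez and Salguero-Alarcón (2021) obtain explicit examples from the Kalton–Peck maps by the Fourier transform. They observe that all known examples come from the Euclidean case, and suggest that a version of Grothendieck's theorem may be responsible. Proposition 2.6 below is a result in that direction, and gives the logarithmic upper estimate for maximum norms.

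In §2 we bound the width of the moment bounds from above. In §3 we construct recourse problems that give lower estimates for arbitrary moment information, and show that the shape of the domain matters. In §4 the results are applied to (1)–(2). Throughout, $\log$ has base 2, and $C$ denotes absolute constants that may change from line to line.

### 1.1. Comparing moment problems.

Let $\mathscr F$ be a finite family of bounded measurable functions on $\Omega$. Distributions $P$ and $Q$ *agree on* $\mathscr F$ if $E_Pf=E_Qf$ for every $f\in\mathscr F$. Suppose $\Xi$ and $\Theta$ are centrally symmetric, with centers $\bar\xi$ and $\bar\eta$. The *price of dependence* $\kappa(\mathscr F)$ is the least constant such that

$$E_P\phi-E_Q\phi\le\kappa(\mathscr F)\,\Delta\tag{4}$$

for every recourse function $\phi$ and all $P,Q$ that have mean $(\bar\xi,\bar\eta)$ and agree on $\mathscr F$. It is infinite if there is no such constant. Thus $\kappa(\mathscr F)$ is the worst gap between the upper and lower generalized moment problems, in units of $\Delta$.

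Write $\xi^\Lambda:=\prod_{k\in\Lambda}\xi_k$, and similarly $\eta^\Lambda$. Define

$$\mathscr F_r:=\{\xi^\Lambda,\ \eta_l\xi^\Lambda,\ \eta^\Lambda,\ \xi_k\eta^\Lambda:\ |\Lambda|\le r,\ k\le K,\ l\le L\}.\tag{5}$$

The family $\mathscr F_1$ gives the first and cross moments. With no restriction on $|\Lambda|$, one obtains Frauendorfer's moments, as listed in (29) of Edirisinghe and Ziemba (1994).

**THEOREM 1.1.** *Let $\Xi$ and $\Theta$ be rectangles with centers $\bar\xi$ and $\bar\eta$.*

(i) *For $1\le r\le n$,*
$$\tfrac1{49}\log(2n/r)\le\kappa(\mathscr F_r)\le C\log(2n/r).$$

(ii) *For every family $\mathscr F$ of at most $M$ functions,*
$$\kappa(\mathscr F)\ge\frac18\log\frac{n}{\ln(8M+4n^2)}-1.$$

(iii) *$\kappa(\mathscr F)$ is finite if and only if every product $\xi_k\eta_l$ lies in the span of $\mathscr F$ and the affine functions.*

Given the means, the cross moments are therefore the least information with a finite price. They already attain the best order available from $\exp(n^{1-\varepsilon})$ moments of any kind, and a price bounded in $n$ requires exponentially many moments. The proof is completed in §3.1.

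## 2. Upper estimates for the width of the bounds.

Choose $\alpha,\beta>0$ such that $\bar\xi-(u-\bar\xi)/\alpha\in\Xi$ for all $u\in\Xi$, and $\bar\eta-(v-\bar\eta)/\beta\in\Theta$ for all $v\in\Theta$. Put $\tau:=(1+\alpha)(1+\beta)$. For central means one may take $\tau=4$.

**THEOREM 2.1.** *Let $\Xi$ and $\Theta$ be rectangles, $\phi$ a saddle function, and $1\le r\le n$. If $P$ and $Q$ agree on $\mathscr F_r$, then*

$$|E_P\phi-E_Q\phi|\le C\tau\log(2n/r)\,\Delta.\tag{6}$$

*The common mean of $P$ and $Q$ need not be the point $(\bar\xi,\bar\eta)$ at which $\Delta$ and $\tau$ are computed.*

We first replace $\phi$ by a nearly bilinear function. For such a function, passing from a random pair to a normalized sum of $N$ copies takes $\log N$ doubling steps, and uncorrelated sums are nearly independent. The difficulty is that these sums leave the rectangle, so the error in a doubling step can grow with the dimension. This is overcome in §2.2.

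### 2.1. Reduction to nearly bilinear functions.

Although (3) involves only two sections of $\phi$, it controls all of them.

**LEMMA 2.2.** *Every section $\phi(\cdot,v)$ and $\phi(u,\cdot)$ of a saddle function is uniformly within $\delta:=\tau\Delta/2$ of an affine function.*

PROOF. Translate $(\bar\xi,\bar\eta)$ to the origin and fix $(u,v)\in\Omega$. Let $\xi$ equal $u$ with probability $1/(1+\alpha)$ and $-u/\alpha$ otherwise. Independently, let $\eta$ equal $v$ with probability $1/(1+\beta)$ and $-v/\beta$ otherwise. Both have mean zero. The function $g:=E\phi(\xi,\cdot)-\phi(0,\cdot)$ is nonnegative by convexity. By concavity,
$$\frac{g(v)}{1+\beta}\le Eg(\eta)\le E\phi(\xi,0)-E\phi(0,\eta)\le\Delta .$$
Let $a$ be an affine function supporting $\phi(\cdot,v)$ at $0$. Then
$$0\le\phi(u,v)-a(u)\le(1+\alpha)E[\phi(\xi,v)-a(\xi)]=(1+\alpha)g(v)\le\tau\Delta .$$
Hence $a+\delta$ is the required function. For the other sections, use $-\phi$ with the arguments interchanged. □

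Now let $\Xi$ and $\Theta$ be symmetric about the origin, and let $\|\cdot\|$ denote the norms of which they are the unit balls. Call a continuous function $\Phi$ on $\Re^K\times\Re^L$ *$\delta$-bilinear* if $\Phi(su,tv)=st\,\Phi(u,v)$ for all real $s,t$, and if, whenever one argument is fixed, $\Phi(u,v)$ differs from some linear function of the other by at most $\delta\|u\|\|v\|$.

**LEMMA 2.3.** (i) *For $\phi$ and $\delta$ as in Lemma 2.2, there are an affine function $a$ and a $\delta$-bilinear $\Phi$ with $|\phi-a-\Phi|\le14\delta$ on $\Omega$.*

(ii) *Every $\delta$-bilinear function is within $3\sqrt n\,\delta\|u\|\|v\|$ of a bilinear form.*

PROOF. (i) If a function on a symmetric convex set is within $\delta$ of an affine function, then its odd part is within $\delta$ of a linear function, and its even part is within $2\delta$ of its value at $0$. Let $\Pi_1$ and $\Pi_2$ take even parts in $u$ and $v$, and put $\psi:=(I-\Pi_1)(I-\Pi_2)\phi$. Then
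$$\phi-\psi=\Pi_1\phi+\Pi_2\phi-\Pi_1\Pi_2\phi$$
is within $2\delta+2\delta+4\delta$ of $\phi(u,0)+\phi(0,v)-\phi(0,0)$. It is therefore within $10\delta$ of an affine function.

Every section of $\psi$ is odd and within $\delta$ of a linear function. Hence
$$\Phi(u,v):=\|u\|\|v\|\,\psi(u/\|u\|,v/\|v\|),$$
taken as zero if $u=0$ or $v=0$, is $\delta$-bilinear. Moreover, $|\psi(su,v)-s\psi(u,v)|\le2\delta$ for $0\le s\le1$, and likewise in $v$. Thus $|\Phi-\psi|\le4\delta$ on $\Omega$.

(ii) Suppose $K=n$. By the theorem of John (1948), there are an inner product with $\langle u,u\rangle\le\|u\|^2$, vectors $w^j$ with $\|w^j\|=1$, and weights $c_j>0$ with sum $n$, such that $u=\sum_jc_j\langle u,w^j\rangle w^j$ for all $u$. The Cauchy–Schwarz inequality gives $\sum_jc_j|\langle u,w^j\rangle|\le\sqrt n\|u\|$. Comparing $\Phi(\cdot,v)$ with its linear approximant,
$$\Big|\Phi(u,v)-\sum_jc_j\langle u,w^j\rangle\Phi(w^j,v)\Big|\le(1+\sqrt n)\,\delta\|u\|\|v\|.$$
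Replacing each $\Phi(w^j,\cdot)$ by its linear approximant adds at most $\sqrt n\,\delta\|u\|\|v\|$. □

### 2.2. Regularization of the expectation.

In this subsection $K=n$, both norms are maximum norms, and $\Phi$ is a $1$-bilinear function with

$$|\Phi(u,v)|\le3n\|u\|\|v\|.\tag{7}$$

Random vectors are no longer confined to $\Omega$. For a random vector $\xi$, write $|\xi|_p:=\max_k\|\xi_k\|_{L_p}$. The symbols $\epsilon,\epsilon_j$ denote uniform random signs, independent of everything else.

A *pairing* $\ell$ assigns a number to each pair $(\xi,\eta)$ of random vectors with finite fourteenth moments, depends only on the law of $(\epsilon\xi,\epsilon\eta)$, and satisfies $\ell(s\xi,t\eta)=st\,\ell(\xi,\eta)$ for real $s,t$. It has *defect $A$ for a norm* $|\cdot|$ if, for all finite families,

$$E\Big[\sum_i\xi^i\,\Big|\,\eta\Big]=0\quad\text{implies}\quad\Big|\sum_i\ell(\xi^i,\eta)\Big|\le A\sum_i|\xi^i|\,|\eta|,\tag{8}$$

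and the same holds with the roles of the two arguments interchanged.

The basic pairing is $\ell_0(\xi,\eta):=E\Phi(\xi,\eta)$. Conditioning on $\eta$ and subtracting the linear approximant bounds its sum in (8) by $\sum_iE\|\xi^i\|\|\eta\|$. So $\ell_0$ has defect $1$ for $|\cdot|_\infty$.

Call a pairing *$A$-regular* if

(R1) it has defect $A$ for $|\cdot|_{14}$;

(R2) $|\ell(\xi,\eta)-\ell_0(\xi,\eta)|\le A|\xi|_\infty|\eta|_\infty$ for bounded $\xi,\eta$;

(R3) $|\ell(\xi,\eta)|\le An|\xi|_{14}|\eta|_{14}$.

Since $E\|\xi\|\|\eta\|\le KL|\xi|_{14}|\eta|_{14}$, the pairing $\ell_0$ is $3KL$-regular. Our aim is a regular pairing whose constant does not depend on the dimensions.

Define $(S_N\xi,S_N\eta):=N^{-1/2}\sum_{j=1}^N\epsilon_j(\xi^{(j)},\eta^{(j)})$, using independent copies of $(\xi,\eta)$. When more vectors are involved, they are all copied jointly. The inequality of Rosenthal (1970) states that, for independent centered $Z_j$ and $p\ge2$,
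$$E\Big|\sum Z_j\Big|^p\le C_p\Big[\Big(\sum EZ_j^2\Big)^{p/2}+\sum E|Z_j|^p\Big].$$
Consequently,

$$|S_N\xi|_p\le C\big(|\xi|_2+N^{-1/4}|\xi|_p\big),\qquad p=14,\ 27.\tag{9}$$

Let $\ell$ be $A$-regular, and put
$$\ell^N(\xi,\eta):=\ell(S_N\xi,S_N\eta),\qquad[\xi]:=|\xi|_2+N^{-1/4}|\xi|_{14}.$$
The hypothesis of (8) is preserved by $S_N$, as one sees by conditioning on all the signs and all copies of $\eta$. Thus $\ell^N$ is a pairing, and

$$\ell^N\text{ has defect }CA\text{ for }[\,\cdot\,],\qquad|\ell^N(\xi,\eta)|\le CAn[\xi][\eta].\tag{10}$$

**LEMMA 2.4.** *If $\ell$ is $A$-regular and $N$ is a power of two, then*
$$|\ell^N(\xi,\eta)-\ell(\xi,\eta)|\le CA\,|\xi|_{14}|\eta|_{14}\log N.$$

PROOF. Let $(a^1,b^1)$ and $(a^2,b^2)$ be independent copies of $(S_N\xi,S_N\eta)$. They have mean zero. By (R1) and (9), consecutive quantities in the list
$$\ell(a^1+a^2,b^1+b^2),\qquad\sum_{i=1}^2\ell(a^1+a^2,b^i),\qquad\sum_{i=1}^2\ell(a^i,b^i)$$
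differ by at most $CA|\xi|_{14}|\eta|_{14}$. The first equals $2\ell^{2N}(\xi,\eta)$ and the last equals $2\ell^N(\xi,\eta)$. Since $\ell^1=\ell$, induction completes the proof. □

When one argument is small in mean square, the coefficient of $A$ in the comparison with $\ell_0$ can be made small.

**LEMMA 2.5.** *Let $\ell$ be $A$-regular, let $R\ge2$ be a power of two, and put $N=R^4$ and $D:=\ell^N-\ell_0$. If $|\xi|_\infty,|\eta|_\infty\le1$ and $\min\{|\xi|_2,|\eta|_2\}\le1/R$, then*

$$|D(\xi,\eta)|\le C\sqrt R+CA\,\frac{\log R}{\sqrt R}.\tag{11}$$

PROOF. The two cases are symmetric, so let $|\xi|_2\le1/R$. Take independent copies $(\xi^j,\eta^j)$, $j=1,\dots,R$, of $(\epsilon\xi,\epsilon\eta)$. Define
$$u_k^j:=\xi_k^j\prod_{i\ne j}\frac{1-|\xi_k^i|}{1-E|\xi_k|},\qquad u:=\sum_ju^j,\qquad v_l:=\operatorname{Im}\prod_j\Big(1+\frac{\sqrt{-1}\;\eta_l^j}{\sqrt R}\Big).$$
We have $(1-E|\xi_k|)^{R-1}\ge(1-1/R)^{R-1}\ge1/3$. Also, $\sum_jt_j\prod_{i\ne j}(1-t_i)\le1$ for $t_j\in[0,1]$. Hence
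$$|u^j_k|\le3|\xi_k^j|,\qquad|u|_\infty\le3,\qquad|v|_\infty\le(1+1/R)^{R/2}\le2 .$$

Condition on the $j$th copy and on all $|\xi^i_k|$ with $i\ne j$. This determines $u^j$, while the $\eta^i$, $i\ne j$, remain independent and, by symmetry, centered. This gives the first identity below; the second follows from independence of the copies:
$$E[v-\eta^j/\sqrt R\mid u^j]=0,\qquad E[u^j-\xi^j\mid\eta^j]=0 .$$
For a pairing $\lambda$ with defect $A'$ for a norm $|\cdot|$, we can therefore use (8) to pass along the list
$$\lambda(u,v),\qquad\sum_j\lambda(u^j,v),\qquad\sum_j\frac{\lambda(u^j,\eta^j)}{\sqrt R},\qquad\sum_j\frac{\lambda(\xi^j,\eta^j)}{\sqrt R}=\sqrt R\,\lambda(\xi,\eta).$$
For the norms $|\cdot|_\infty$ and $[\,\cdot\,]$, the total error is at most
$$CA'\Big(|u|+\sum_j\big(|u^j|+|\xi^j|\big)\Big)\big(|v|+|\eta|\big).$$
For $\lambda=\ell_0$ and $|\cdot|_\infty$, this is at most $CR$. For $\lambda=\ell^N$ and $[\,\cdot\,]$, it is at most $CA$, because $[\xi^j]\le2/R$ and $[u^j]\le6/R$. Finally, $|D(u,v)|\le CA\log R$ by (R2) and Lemma 2.4. Thus $\sqrt R\,|D(\xi,\eta)|\le CR+CA\log R$. □

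The next proof adapts the truncation proof of Grothendieck's inequality; see Diestel, Jarchow and Tonge (1995, Chapter 1). Riesz products such as $v$ above are used for that inequality by Blei (2011).

**PROPOSITION 2.6.** *There is an absolute constant $A_0$ such that every $\Phi$ as above admits an $A_0$-regular pairing.*

PROOF. Let $\ell$ be $A$-regular. Let $B\ge2$ be a power of two, and put $R=B^6$ and $N=R^4$. Write $\xi=\xi^\flat+\xi^\sharp$, where $\xi^\flat$ is obtained by projecting each component onto $[-B|\xi|_{14},B|\xi|_{14}]$. Since $t^2\le B^{-12}t^{14}$ for $|t|\ge B$,

$$|\xi^\flat|_\infty\le B|\xi|_{14},\qquad[\xi^\flat]\le2|\xi|_{14},\qquad|\xi^\sharp|_2\le\frac{|\xi|_{14}}R,\qquad[\xi^\sharp]\le\frac{2|\xi|_{14}}R.\tag{12}$$

Split $\eta$ in the same way, and define
$$\tilde\ell(\xi,\eta):=\ell_0(\xi^\flat,\eta^\flat)+\ell^N(\xi^\sharp,\eta^\flat)+\ell^N(\xi^\flat,\eta^\sharp)+\ell^N(\xi^\sharp,\eta^\sharp).$$
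The splitting commutes with multiplication by scalars and by $\epsilon$, so $\tilde\ell$ is a pairing. We claim that it is $\tilde A$-regular with

$$\tilde A=C_0\Big(B^5+A\,\frac{\log B}B\Big),\tag{13}$$

where $C_0$ is absolute.

For (R1), suppose $E[\sum_i\xi^i\mid\eta]=0$, and normalize so that $\sum_i|\xi^i|_{14}=|\eta|_{14}=1$. Put
$$\zeta:=E\Big[\sum_i\xi^{i\flat}\,\Big|\,\eta\Big]=-E\Big[\sum_i\xi^{i\sharp}\,\Big|\,\eta\Big].$$
The first expression gives $|\zeta|_\infty\le B$. The second gives $|\zeta|_2\le1/R$ and $[\zeta]\le2/R$. Since $\eta^\flat$ and $\eta^\sharp$ are functions of $\eta$, (8), (10) and (12) yield
$$\begin{aligned}
\Big|\sum_i\ell_0(\xi^{i\flat},\eta^\flat)-\ell_0(\zeta,\eta^\flat)\Big|&\le2B^2,\\
\Big|\sum_i\ell^N(\xi^{i\sharp},\eta^\flat)+\ell^N(\zeta,\eta^\flat)\Big|&\le CA/R,\\
\Big|\sum_i\big(\ell^N(\xi^{i\flat},\eta^\sharp)+\ell^N(\xi^{i\sharp},\eta^\sharp)\big)\Big|&\le CA/R.
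\end{aligned}$$
Adding these,
$$\Big|\sum_i\tilde\ell(\xi^i,\eta)\Big|\le2B^2+CA/R+B^2\,|D(\zeta/B,\eta^\flat/B)|.$$
By Lemma 2.5 and $\sqrt R=B^3$, the right side is bounded as in (13). The same argument applies with the arguments interchanged.

For (R2), let $|\xi|_\infty,|\eta|_\infty\le1$. All four pieces are then bounded by $1$, and $|\xi^\sharp|_2,|\eta^\sharp|_2\le1/R$. Three applications of (8) show that $\ell_0(\xi,\eta)$ is within $9$ of the sum of $\ell_0$ over the four pairs of pieces. Therefore
$$|\tilde\ell(\xi,\eta)-\ell_0(\xi,\eta)|\le9+|D(\xi^\sharp,\eta^\flat)|+|D(\xi^\flat,\eta^\sharp)|+|D(\xi^\sharp,\eta^\sharp)|,$$
and Lemma 2.5 applies to each of the last three terms.

For (R3), let $|\xi|_{14}=|\eta|_{14}=1$. Then (7), (10) and (12) give $|\tilde\ell(\xi,\eta)|\le3nB^2+CAn/R$. This establishes (13).

Fix $B$ so that $C_0(\log B)/B\le1/2$. Starting from $\ell_0$ and repeating the construction finitely many times gives an $A_0$-regular pairing with $A_0=3C_0B^5$. □

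### 2.3. Estimates using mixed moments.

**PROPOSITION 2.7.** *Let $\Phi$ be $1$-bilinear for the maximum norms, let $K=n$, and let $1\le r\le n$. Suppose $|\xi|_\infty,|\eta|_\infty\le1$ and $E[\eta\,\xi^\Lambda]=0$ whenever $|\Lambda|\le r$. Then $|E\Phi(\xi,\eta)|\le C\log(2n/r)$.*

PROOF. Bilinear forms in $(\xi,\eta)$ have expectation zero, so by Lemma 2.3(ii) we may assume (7). Replace $\xi$ by a vector of signs which, given $(\xi,\eta)$, are independent with means $\xi_k$. This preserves the hypotheses and, by (8), changes $E\Phi$ by at most $2$. Since now $\xi_k^2=1$,

$$E[\eta\,p(\xi)]=0\quad\text{for every polynomial }p\text{ of degree at most }r.\tag{14}$$

The same is true of $(\epsilon\xi,\epsilon\eta)$.

Take $\ell$ from Proposition 2.6. Put $\rho:=en/r$, and note that $\rho^r\ge en$, since $(en/r)^r$ increases on $[1,n]$. Let $N$ be the least power of two with $N\ge\rho^{58}$. With $G$ an independent standard normal vector in $\Re^n$, put
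$$(a,b):=(S_N\xi,S_N\eta),\qquad\chi:=E[b\mid a+G].$$
By (R2) and Lemma 2.4, $E\Phi(\xi,\eta)$ is within $C\log N$ of $\ell(a,b)$. By (R1) and (9), passing from $\ell(a,b)$ to $\ell(a+G,b)$, and then to $\ell(a+G,\chi)$, costs at most $C$. Using (R3),

$$|E\Phi(\xi,\eta)|\le C\log N+Cn|\chi|_{14}.\tag{15}$$

To estimate $\chi_l$, write $\operatorname{sign}\chi_l=s(a+G)$ with $|s|\le1$, and set $F(z):=Es(z+G)$. Let $(\xi^1,\eta^1)$ be the first signed copy in $(a,b)$, and put $a^-:=a-\xi^1/\sqrt N$. Then
$$E|\chi_l|=E[b_lF(a)]=\sqrt N\,E\big[\eta_l^1F(a^-+\xi^1/\sqrt N)\big].$$
The $k$th derivative of $F$ at $z$ in a Euclidean unit direction $d$ is $E[s(z+G)H_k(d'G)]$, where $H_k$ is the monic Hermite polynomial. Its absolute value is at most $\sqrt{k!}$.

Expand $F$ about $a^-$ to degree $r$. The polynomial part contributes zero by (14), since $a^-$ is independent of $(\xi^1,\eta^1)$. As $\xi^1$ has Euclidean length $\sqrt n$ and $(r+1)!\ge(r/e)^r$, the remainder gives
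$$E|\chi_l|\le\frac{\sqrt N\,(n/N)^{(r+1)/2}}{\sqrt{(r+1)!}}\le\sqrt n\,(\rho/N)^{r/2}\le\sqrt n\,\rho^{-57r/2}\le n^{-28}.$$
Also $|\chi|_{27}\le|b|_{27}\le C$ by (9). Hence
$$E\chi_l^{14}\le(E|\chi_l|)^{1/2}(E|\chi_l|^{27})^{1/2}\le Cn^{-14}.$$
Thus $|\chi|_{14}\le C/n$. Since $\log N\le C\log(2n/r)$, the result follows from (15). □

PROOF OF THEOREM 2.1. A componentwise affine change of variables makes both domains cubes with sides $[-1,1]$. It preserves $\Delta$, $\tau$ and the span of $\mathscr F_r$. By Lemma 2.3(i),
$$|E_P\phi-E_Q\phi|\le28\delta+|E_P\Phi-E_Q\Phi|.$$
If $\delta=0$, then $\Phi$ is bilinear and the right side vanishes. Otherwise, assume by symmetry that $K=n$. With probability $1/2$ draw a pair from $P$; with probability $1/2$ draw a pair from $Q$ and reverse the sign of its second member. The resulting pair satisfies the hypotheses of Proposition 2.7, and under its law $E\Phi=(E_P\Phi-E_Q\Phi)/2$. Applying the proposition to $\Phi/\delta$ gives (6). □

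## 3. Lower estimates—arbitrary moment information.

Let $\Gamma=-\Gamma$ be a polytope in $\Re^n$, with support function $s_\Gamma$. For $j=0,1,\dots$, define

$$\theta_j(u,v):=\min_{y\in2^j\Gamma}\ \max_{z\in2^j\Gamma}\{v'y+z'(u-y)\}.\tag{16}$$

This is the minimum of $v'y+t$ subject to $y\in2^j\Gamma$ and $t+z'y\ge z'u$ for each vertex $z$ of $2^j\Gamma$. The matrix of this linear program is fixed, $u$ enters only the right-hand side, $v$ enters only the costs, and the value is always finite. Hence, for each integer $J\ge1$,

$$\phi_J:=\frac1n\sum_{j=0}^{J-1}\theta_j\tag{17}$$

is a recourse function. The key property is that its independence width does not grow with $J$.

**LEMMA 3.1.** (i) *If $u,v\in\Gamma$, then $\phi_J(u,v)=Ju'v/n$.*

(ii) *For every $u$, $\phi_J(u,u)\ge0\ge\phi_J(u,-u)$ and $|\phi_J(u,\pm u)|\le2^Js_\Gamma(u)/n$.*

(iii) *On $\Xi=\Theta=[-1,1]^n$ with zero means, $\phi_J$ has $\Delta\le2$.*

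PROOF. Fixing $y$ in (16) gives an upper bound, and fixing $z$ gives a lower bound. The choices $y=u$ and $z=v$ prove (i). The choices $y=0$ and $z=0$ give $-2^js_\Gamma(v)\le\theta_j(u,v)\le2^js_\Gamma(u)$, and hence the last assertion of (ii).

Let $p_j$ be the Euclidean projection of $u$ onto $2^j\Gamma$, for $j\ge-1$. Then

$$|z'(u-p_j)|\le p_j'(u-p_j)\quad\text{for all }z\in2^j\Gamma.\tag{18}$$

The choices $y=p_j$ and $z=p_j$, respectively, give
$$\theta_j(u,v)\le v'p_j+p_j'(u-p_j),\qquad\theta_j(v,u)\ge v'p_j-p_j'(u-p_j).$$
Taking $v=-u$ in the first inequality and $v=u$ in the second completes (ii).

Taking $v=0$ reduces (iii) to showing that $\sum_{j=0}^{J-1}p_j'(u-p_j)\le u'u$. Put $d_j:=\|u-p_j\|_2^2$. By (18) with $z=2p_{j-1}$,
$$d_{j-1}-d_j\ge2(p_j-p_{j-1})'(u-p_j)\ge p_j'(u-p_j).$$
The sum telescopes, and $d_{-1}\le u'u$. □

### 3.1. Tightness on rectangles.

**THEOREM 3.2.** *Let $\Xi=\Theta=[-1,1]^n$, and let $\mathscr F$ have at most $M$ members. There are a recourse function $\phi$ with $\Delta\le2$ and distributions $P,Q$ with mean zero which agree on $\mathscr F$ and satisfy*

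$$E_P\phi-E_Q\phi\ge\frac14\log\frac n{\ln(8M+4n^2)}-2.\tag{19}$$

*Moreover, $P$ and $Q$ give the same law to $\xi$ and the same law to $\eta$, and under each of them all $2n$ components are pairwise independent.*

PROOF. Let $\sigma$ be uniform on $\{-1,1\}^n$. Consider the functions
$$f(u,u)+f(-u,-u),\qquad f(u,-u)+f(-u,u)\qquad(f\in\mathscr F),$$
together with the products $u_iu_k$, $i<k$. By Carathéodory's theorem, their expectations under $\sigma$ are reproduced by a distribution on a set $S\subset\{-1,1\}^n$ with $|S|\le2M+n^2$. Let $w$ be a draw from this distribution multiplied by $\epsilon$. Then
$$Ef(w,\pm w)=Ef(\sigma,\pm\sigma)\quad(f\in\mathscr F),\qquad Eww'=I.$$

Let $P$ be the equal mixture of the laws of $(\sigma,\sigma)$ and $(w,-w)$. Let $Q$ be the equal mixture of the laws of $(\sigma,-\sigma)$ and $(w,w)$. These agree on $\mathscr F$ and have the same two marginals. Under each, the $2n$ components are centered, uncorrelated signs, and so are pairwise independent.

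Put
$$\lambda:=\big(2n\ln(8M+4n^2)\big)^{1/2},\qquad\Gamma:=\{y:|s'y|\le\lambda\text{ for all }s\in S\},\qquad J:=\lfloor\log(n/\lambda)\rfloor.$$
If $J<1$, the right side of (19) is negative and $\phi=0$ will do. Otherwise take $\phi=\phi_J$, noting that $\Gamma$ is bounded because $Eww'=I$. Hoeffding's inequality gives
$$\Pr\{\sigma\notin\Gamma\}\le2|S|\exp(-\lambda^2/2n)\le1/2.$$
Lemma 3.1 then yields $E\phi(\sigma,\sigma)\ge J/2$ and $E\phi(\sigma,-\sigma)\le-J/2$. Since $s_\Gamma(w)\le\lambda$, it also yields $|\phi(w,\pm w)|\le1$. Hence
$$E_P\phi-E_Q\phi\ge\frac J2-1\ge\frac12\log\frac n\lambda-\frac32,$$
which implies (19). □

PROOF OF THEOREM 1.1. Normalize the domains to cubes centered at zero. Theorem 3.2 extends to $K\ne L$: let $\phi$ ignore the surplus components, and set them to zero under $P$ and $Q$. This proves (ii).

The upper estimate in (i) is Theorem 2.1. For the lower estimate, put $t:=(en/r)^r$, so that $t\ge en$ and $t\ge\sum_{i\le r}\binom ni$. With the surplus components set to zero, at most $M=4nt$ members of $\mathscr F_r$ are nonzero. Then $8M+4n^2\le13t^2\le t^5$, and
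$$\ln(8M+4n^2)\le5r\ln(en/r)\le10\sqrt{nr}.$$
Thus $\kappa(\mathscr F_r)\ge\frac1{16}\log(n/r)-2$. Also $\kappa(\mathscr F_r)\ge1$: take $\phi=|\xi_1|$, and compare $\xi_1=\epsilon$ with $\xi_1=0$, all other components being zero. Together these give $\log(2n/r)\le49\,\kappa(\mathscr F_r)$.

Sufficiency in (iii) follows from (i). For necessity, suppose $\xi_k\eta_l$ lies outside the stated span. Then some finitely supported signed measure annihilates the span but not $\xi_k\eta_l$. After scaling, it is a difference $P-Q$ of distributions with a common mean $m$. Mixing each equally with the point mass at $-m$ makes their means zero. The mixtures agree on $\mathscr F$ but give different expectations to the recourse function $\xi_k\eta_l=\min\{\eta_ly:y=\xi_k\}$, for which $\Delta=0$. □

### 3.2. Other symmetric domains.

The logarithmic estimate does not hold on all symmetric polytopes.

**THEOREM 3.3.** *For centrally symmetric polytopes with central means, $\kappa(\mathscr F_1)\le12\sqrt n+56$. When $K=L=n$ is a power of two, there are such polytopes, with at most $4n$ vertices each, for which $\kappa(\mathscr F_1)\ge\sqrt n-1$.*

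PROOF. Lemma 2.3 gives $E_P\phi-E_Q\phi\le2(14+3\sqrt n)\delta$ with $\delta=2\Delta$, which is the upper estimate.

For the lower estimate, let $U$ be an orthogonal matrix with entries $\pm1/\sqrt n$, and let $\mathbf e_i$ be the coordinate vectors. Take $\Xi:=\operatorname{conv}\{\pm\mathbf e_i,\pm U\mathbf e_i\}$, $\Theta:=\sqrt n\,\Xi$, and
$$\phi(\xi,\eta):=\min\{\eta'y+\|y\|_1+\|z\|_1:\ y+Uz=\xi\}.$$
For $\eta=\pm\sqrt n\,U\mathbf e_i$, the objective is nonnegative, since $\|\eta\|_\infty=1$. For $\eta=\pm\sqrt n\,\mathbf e_i$, it is at least $\eta'\xi$, since $\eta'y=\eta'\xi-(U'\eta)'z$ and $\|U'\eta\|_\infty=1$. By concavity, $\phi$ is finite on $\Omega$ and $\phi(0,\cdot)\ge0$. As $\phi(\cdot,0)\le1$ on $\Xi$, we have $\Delta\le1$.

With $i$ uniformly distributed, let $P$ and $Q$ be the laws of $\epsilon(\mathbf e_i,\sqrt n\,\mathbf e_i)$ and $\epsilon(U\mathbf e_i,\sqrt n\,U\mathbf e_i)$. Both have mean zero and cross moment matrix $I/\sqrt n$. We have $E_P\phi\ge\sqrt n$, while the choice $y=0$ shows that $E_Q\phi\le1$. □

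## 4. Application to stochastic programming.

Restore the first stage decision, and write $\Delta(x)$ for (3). Let $\phi_U(x)$ and $\phi_L(x)$ be the bounds (22) and (26) of Edirisinghe and Ziemba (1994). By their Theorem 2.12, these are the largest and smallest values of $E\phi(x,\xi,\eta)$ over all distributions on $\Omega$ with the given first and cross moments.

**PROPOSITION 4.1.** *Assume (A1)–(A3), with $\Xi$ and $\Theta$ rectangles. Put $\gamma:=C\tau\log 2n$, with $C$ as in (6). For every $x\in X$:*

(i) *$\phi_U(x)-\phi_L(x)\le\gamma\Delta(x)$ for all feasible values of the cross moments.*

(ii) *If $x$ minimizes $c'x+\phi_L(x)$ over $X$, its true expected cost is at most $Z^*+\gamma\Delta(x)$.*

(iii) *If $\xi$ and $\eta$ are uncorrelated, then $|E\phi(x,\xi,\eta)-\phi(x,\bar\xi,\bar\eta)|\le\gamma\Delta(x)$.*

(iv) *On $\Omega$, $\phi(x,\cdot,\cdot)$ is uniformly within $\gamma\Delta(x)/2$ of a function that is affine in $\xi$ and in $\eta$ separately.*

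PROOF. Part (i) is Theorem 2.1 with $r=1$. Part (ii) follows from (i), because $c'x+\phi_L(x)\le Z^*$. For (iii), let $Q$ be the point mass at the mean.

For (iv), the Hahn–Banach theorem expresses the distance from $\phi$ to the span of $\mathscr F_1$ as $\int\phi\,d\mu$, for some signed measure $\mu$ of total variation one that annihilates this span. Then $\mu=(P-Q)/2$, where $P$ and $Q$ are distributions agreeing on $\mathscr F_1$. Theorem 2.1 applies to them. □

REMARK. Some dependence on the position of the mean is necessary in (i). On $[0,1]^2$, take $\phi=\min\{\eta y:y\ge\xi-\frac12,\ y\ge0\}$ and the mean $(p,p)$, with $0<p\le\frac12$. Then $\Delta=p^2/2$. Let $P$ put mass $p$ at each of $(0,\frac12)$ and $(1,\frac12)$, and let $Q$ put mass $2p$ at $(\frac12,\frac12)$, the remaining mass in each case being at the origin. They agree on $\mathscr F_1$, and $(E_P\phi-E_Q\phi)/\Delta=1/(2p)$.

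For cross moments, the logarithm already occurs in a small explicit problem. The rotation used below follows the Fourier transform idea of Cabello Sánchez and Salguero-Alarcón (2021).

**EXAMPLE 4.2.** Let $n=4^J$ and $\Xi=\Theta=[-1,1]^n$, with zero means. Let $U$ be the $J$th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1'-I$. It is symmetric and orthogonal, with entries $\pm2^{-J}$. For $\Gamma=U[-1,1]^n$, (17) is a sum of $nJ$ one-dimensional recourse problems:
$$\phi_J(\xi,\eta)=\frac1n\sum_{i=1}^n\sum_{j=0}^{J-1}\ \min_{|y|\le2^j}\big\{(U\eta)_i\,y+2^j|(U\xi)_i-y|\big\}.$$

Let $\sigma$ be a uniformly chosen column of the Sylvester–Hadamard matrix of order $n$, and let $w$ be a uniformly chosen column of $2^JU$, each multiplied by a random sign. Both $(\sigma,\sigma)$ and $(w,w)$ have mean zero and cross moment matrix $I$. Since $U\sigma=\pm\sigma$, we have $\sigma\in\Gamma$, and Lemma 3.1 gives $\phi_J(\sigma,\sigma)=J$. Since $s_\Gamma(w)=2^J$, it also gives $\phi_J(w,w)\le1$. Therefore, for these moments,
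$$\phi_U-\phi_L\ge\tfrac12\log n-1,\qquad\text{whereas}\qquad\Delta\le2.$$

## 5. Concluding remarks.

On rectangles with central means, knowing the cross moments locates the expected recourse cost as precisely as knowing independence, up to a factor of order $\log 2n$. This holds regardless of the size of the recourse problem and of the larger of the two dimensions. By Theorem 3.2, the factor cannot be removed by knowing both marginal laws and all second moments, even when the components are pairwise independent.

These results concern the information carried by the moments. They do not reduce the work of evaluating $\phi_U$ and $\phi_L$, whose formulations on rectangles involve exponentially many vertices. The constant in Theorem 2.1 is large, and no attempt has been made to optimize it. Its best value, and the exact dependence of the price on a mean near the boundary, remain open.
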